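# Coverage of Memory-Robust Confidence Intervals for the Largest Success Probability of Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Bernoulli trials have memory, the largest conditional success probability encountered in an experiment is a random variable. Wills, Knill, Coakley and Zhang state that it is covered by the confidence sets obtained from memory-robust tests. We ask when this is true. We prove that the Clopper-Pearson interval covers it without correction, for every number of trials, every level and every form of dependence. For general tests the statement is false. With $n$ trials at level $a$, the worst-case non-coverage probability tends to $1$ if $a\sqrt n\to\infty$. If $a\sqrt n\to0$, it is asymptotic to $\pi a\sqrt{2n\log(1/(a\sqrt n))}$, down to nearly exponentially small $a$. We also compare two test supermartingale constructions under optional stopping. One retains coverage. The other, although valid for every fixed null, has coverage probability zero for an explicit sequence of independent trials and a suitable stopping rule.

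## I. Introduction

A statistical certificate for a physical device should hold even if the device remembers its past. In a Bell test, for example, the probability of winning a trial may depend on all earlier outcomes. The standard remedy is to test the null hypothesis that every conditional success probability is at most $\varphi$. The binomial tail is a valid $p$-value for this null [1, 2], and rejection indicates that some trial had success probability above $\varphi$. An experimenter with no particular $\varphi$ in mind would like to report the largest value rejected.

Wills, Knill, Coakley and Zhang consider this procedure in Ref. [3], Sect. II. They define $\Theta_{\max}$ as the largest conditional success probability encountered, point out that it is random, and state without proof that inverting the tests gives a confidence set for it. The usual justification of inversion applies the test at the true parameter value. Here that value depends on the outcomes. A device can start with a small success probability and raise it whenever a false rejection has become unlikely, thereby obtaining several attempts. Which tests withstand this, and how badly can the others fail?

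We show that the exact binomial test withstands it completely: the binomial tail evaluated at the random $\Theta_{\max}$ is still a $p$-value. The Clopper-Pearson lower bound [4] therefore has a valid interpretation for every binary process. Up to $O(\log(n)/n)$, no smaller symmetric summary of the success probabilities can replace the maximum. For arbitrary tests, we determine the worst-case loss of coverage, including its leading constant. Under optional stopping, the probability-based ratio (PBR) test of Ref. [3] retains coverage, while the one-sided modification suggested there can fail with probability one.

The closest earlier work concerns the average success probability. For independent trials, optimal bounds on the average are given in Refs. [5, 6]. With memory, martingale bounds such as those of Ref. [7] cover the average and hence also $\Theta_{\max}$, but they are more conservative than the binomial bound. Storopoli [8] obtains sharp tail bounds in terms of the sum of the conditional probabilities, and shows that a Clopper-Pearson limit can cover their average with probability approaching zero. We know of no earlier proof that the unmodified limit covers $\Theta_{\max}$, or of an earlier study of the failure of inversion for this quantity.

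Our argument for the exact test uses conditional rejection probabilities, which are familiar from sequential analysis. See Koning and van Meer [9], who also observe that for the Gaussian $z$-test these probabilities decrease with the null mean. We prove the binomial counterpart and show that monotonicity of this kind characterizes coverage of $\Theta_{\max}$.

Sect. II gives definitions, a two-trial counterexample and the characterization. Sect. III recalls the tests, and Sect. IV compares their coverage. Sect. V treats arbitrary tests, and Sect. VI concludes. The longer proofs are in the Appendix.

## II. Basic Concepts

A *source* assigns to every finite binary string a probability that the next trial succeeds. It generates outcomes $B_1,B_2,\ldots\in\{0,1\}$ with conditional success probabilities $\Theta_i$, where $\Theta_i$ is a function of $\mathbf B_{\le i-1}=(B_1,\ldots,B_{i-1})$. Define
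$$S_k=\sum_{i\le k}B_i,\qquad M_k=\max_{i\le k}\Theta_i,\qquad M_0=0.$$
Thus $M_n$ is the $\Theta_{\max}$ of Ref. [3]. The extended null $\overline{\mathcal B_\varphi}$ consists of the distributions generated by sources whose probabilities are all at most $\varphi$. Levels satisfy $0<a<1$, and logarithms are natural.

Suppose we have a level-$a$ test of each $\overline{\mathcal B_\varphi}$ based on $n$ trials. Let $L$ be the infimum of the accepted values of $\varphi$, or $1$ if there are none. Then
$$\mathbb P(L>\varphi)\le a\quad\text{for every $\varphi\in[0,1]$ and every distribution in }\overline{\mathcal B_\varphi}.\tag{1}$$
Conversely, any $L:\{0,1\}^n\to[0,1]$ satisfying Eq. 1 defines such tests. We call it a *level-$a$ endpoint*. We say that it *covers* $M_n$ if
$$\mathbb P(L>M_n)\le a\quad\text{for every source}.\tag{2}$$

Eq. 2 implies Eq. 1, but the converse fails already for $n=2$. Put $c=1-\sqrt{1-a}<a$. Let $L=a$ if $B_2=1$, let $L=c$ for the outcomes $(1,0)$, and let $L=0$ for $(0,0)$. The probability in Eq. 1 is at most $1-(1-\varphi)^2$ for $\varphi<c$, at most $\varphi$ for $c\le\varphi<a$, and zero otherwise, so Eq. 1 holds. Now take $\Theta_1$ just below $c$. After a success take $\Theta_2=0$, and after a failure take $\Theta_2$ just below $a$. The non-coverage probability approaches $c+(1-c)a>a$, which is about $3a/2$ for small $a$.

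The next lemma identifies what is missing. A *rejection rule* is a set $\mathcal R$ of pairs $(\mathbf b,\varphi)$, with $\mathbf b$ a non-empty binary string, that is closed under decreasing $\varphi$. We write $\mathbf b0$ and $\mathbf b1$ for the two extensions of $\mathbf b$.

**Lemma 1.** *The inequality*
$$\mathbb P\big((\mathbf B_{\le k},M_k)\in\mathcal R\text{ for some }k\big)\le a$$
*holds for every source if and only if there is a function $V(\mathbf b,\varphi)\in[0,1]$ such that:*

- *(V1) $V(\emptyset,\varphi)\le a$, and $V=1$ on $\mathcal R$.*
- *(V2) $\theta V(\mathbf b1,\varphi)+(1-\theta)V(\mathbf b0,\varphi)\le V(\mathbf b,\varphi)$ for $0\le\theta\le\varphi$.*
- *(V3) $V(\mathbf b,\varphi)$ is non-increasing in $\varphi$ for every $\mathbf b$.*

*Proof.* Suppose that $V$ exists. The value of $M_k$ is determined before trial $k$, and $\Theta_k\le M_k$. Hence (V2) and (V3) give
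$$\mathbb E\big(V(\mathbf B_{\le k},M_k)\,\big|\,\mathbf B_{\le k-1}\big)\le V(\mathbf B_{\le k-1},M_k)\le V(\mathbf B_{\le k-1},M_{k-1}).$$
By Ville's inequality [10], a non-negative supermartingale starting at or below $a$ reaches $1$ with probability at most $a$.

Conversely, for $\mathbf b$ of length $l$, let $V(\mathbf b,\varphi)$ be the supremum, over sources continuing from $\mathbf b$, of the probability that
$$\big(\mathbf B_{\le k},\max(\varphi,\Theta_{l+1},\ldots,\Theta_k)\big)\in\mathcal R\quad\text{for some }k\ge l.$$
Then $V=1$ on $\mathcal R$, and the closure property of $\mathcal R$ gives (V3). Also $V(\emptyset,\varphi)\le V(\emptyset,0)\le a$. For (V2), use probability $\theta$ in the next trial and continue nearly optimally after either outcome. ∎

Without (V3), this is the usual representation of tests by supermartingales [10, 11]. The additional requirement is monotonicity in $\varphi$ after every history, including those that are far from rejection.

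The first half of the proof is unchanged if the $\Theta_i$ are conditioned on a larger filtration, such as one containing the internal state of the device. Thms. 2 and 5 and Cor. 3 hold in that generality.

## III. Bernoulli Hypothesis Tests

Let $G_m(x,u)$ be the probability of at least $x$ successes in $m$ independent trials with success probability $u$. It equals $1$ for $x\le0$ and $0$ for $x>m$. Write
$$\mathrm{KL}(t|\varphi)=t\log\frac t\varphi+(1-t)\log\frac{1-t}{1-\varphi},\qquad \Phi_\varphi(t)=\mathrm{KL}(\max(t,\varphi)|\varphi).$$
For $S_n=s$, the exact, Chernoff-Hoeffding and PBR $p$-values of Ref. [3] are
$$\begin{aligned}
P_{\mathrm X,n}(s|\varphi)&=G_n(s,\varphi),\\
P_{\mathrm{CH},n}(s|\varphi)&=e^{-n\Phi_\varphi(s/n)},\\
P_{\mathrm{PBR},n}(s|\varphi)&=(n+1)\binom ns\psi^s(1-\psi)^{n-s},\qquad\psi=\min(\varphi,s/n).
\end{aligned}$$
They are non-decreasing in $\varphi$ and satisfy $P_{\mathrm X}\le P_{\mathrm{CH}}\le P_{\mathrm{PBR}}$ (Ref. [3], Thm. 1). Values at $\varphi=0,1$ are understood as limits.

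The Clopper-Pearson endpoint is $\varphi_{S_n}$, where $\varphi_0=0$ and $0<\varphi_1<\cdots<\varphi_n<1$ are defined by
$$G_n(j,\varphi_j)=a.\tag{3}$$

The PBR test is built from likelihood ratios with the running estimate $\widetilde\Theta_k=(S_k+1)/(k+2)$. Ref. [3], Eq. 15, suggests skipping the trials for which this estimate is below $\varphi$. The resulting product is
$$T'_n(\varphi)=\prod_{\substack{0\le k<n\\ \widetilde\Theta_k\ge\varphi}}\left(\frac{\widetilde\Theta_k}{\varphi}\right)^{B_{k+1}}\left(\frac{1-\widetilde\Theta_k}{1-\varphi}\right)^{1-B_{k+1}}.$$
This is a test supermartingale for $\overline{\mathcal B_\varphi}$, that is, a non-negative supermartingale starting at $1$. For each fixed $\varphi$, $1/T'_n(\varphi)$ is therefore a $p$-value under every stopping rule.

## IV. Comparison of Coverage Probabilities

We first fix the number of trials.

**Theorem 2.** *For every $n$, every level $a$ and every source,*
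$$\mathbb P\big(P_{\mathrm X,n}(S_n|M_n)\le a\big)\le a.$$
*In particular, the Clopper-Pearson endpoint covers $M_n$.*

The proof is in App. B. Equality holds for independent trials with common success probability $\varphi_j$, $1\le j\le n$. Exchanging successes and failures shows that the upper Clopper-Pearson limit is at least $\min_i\Theta_i$ with probability at least $1-a$.

**Corollary 3.** *Suppose that each $\overline{\mathcal B_\varphi}$ is tested at level $a$ using only $S_n$. Then the set of accepted values contains $M_n$ with probability at least $1-a$, and its infimum is at most $\varphi_{S_n}$. The same holds for the tests with $p$-values $1/T'_n(\varphi)$.*

*Proof.* Suppose that the test of $\overline{\mathcal B_\varphi}$ rejects when $S_n=s$. Consider the source that uses probability $\varphi$ until it has $s$ successes and probability $0$ afterwards. It has $\mathbb P(S_n=s)=G_n(s,\varphi)$, so $G_n(s,\varphi)\le a$. Every rejection is thus a rejection by the exact test, and Thm. 2 applies. For $T'$, Lem. 9 gives $1/T'_n\ge P_{\mathrm{CH},n}\ge P_{\mathrm X,n}$. ∎

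At fixed $n$, the statement in Ref. [3] is therefore correct for all four tests of Sect. III. Moreover, $\varphi_{S_n}$ is the largest endpoint based on $S_n$ that covers $M_n$.

One might hope to strengthen Thm. 2 by replacing the maximum with a mean or a quantile. The next theorem leaves almost no room for this.

**Theorem 4.** *Let $n\ge3$, and let $\Psi:(0,1)^n\to[0,1]$ be symmetric with $\Psi(\varphi,\ldots,\varphi)\le\varphi$. Suppose that Thm. 2 holds with $\Psi(\Theta_1,\ldots,\Theta_n)$ in place of $M_n$, for all levels and all sources with probabilities in $(0,1)$. Then*
$$\Psi(\theta_1,\ldots,\theta_n)\ge\max_i\theta_i-\frac{\log n}{n-1}.$$

*Proof.* By symmetry, assume that $\varphi=\theta_1$ is the maximum. Put $\psi=\Psi(\theta_1,\ldots,\theta_n)$ and $a=\varphi^n$. Let the source use $\varphi$ in the first trial. After a first success it keeps using $\varphi$, and after a first failure it uses $\theta_2,\ldots,\theta_n$.

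The string $11\cdots1$ has probability $a$ and gives a $p$-value at most $a$. The string $01\cdots1$ has positive probability, so its $p$-value must exceed $a$. Hence $\varphi^n<G_n(n-1,\psi)\le n\psi^{n-1}$, and
$$\psi>\varphi\,(\varphi/n)^{1/(n-1)}\ge\varphi-\frac{\varphi\log(n/\varphi)}{n-1}.$$
For $n\ge3$, the function $\varphi\log(n/\varphi)$ increases on $(0,1]$ and so is at most $\log n$. ∎

This proof uses very small levels. For the average, failure occurs at a fixed level as well [8].

We next allow the number of trials to depend on the outcomes. The two PBR constructions now behave in opposite ways.

**Theorem 5.** *For every level $a$ and every source,*
$$\mathbb P\big(P_{\mathrm{PBR},n}(S_n|M_n)\le a\text{ for some }n\ge1\big)\le a.$$

**Theorem 6.** *Let $g_k=\sqrt{\log\log(k)/(2k)}$ for $k\ge16$, and let $g_k=g_{16}$ for $k<16$. Let the trials be independent, with the non-decreasing success probabilities*
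$$\theta_k=\tfrac12-\tfrac23g_k.$$
*Then, with probability one,*
$$\limsup_{n\to\infty}\ \inf_{0<\varphi\le1/2-3g_n/5}T'_n(\varphi)=\infty.$$
*Consequently, at every level, the endpoint obtained from $T'_n$ exceeds $M_n=\theta_n$ for infinitely many $n$.*

Both theorems are proven in App. C. In Thm. 6, stopping the first time that the endpoint exceeds $\theta_n$ gives coverage probability zero.

The reason for the failure is that $T'_n(\varphi)$ omits all trials at which the estimate was below $\varphi$. As the success probability rises, earlier losses disappear from $T'_n(M_n)$. These are the losses that would otherwise offset the fluctuations allowed by the law of the iterated logarithm.

## V. Worst-Case Coverage of Inverted Tests

To measure how much Eq. 1 alone guarantees, define
$$\beta_n(a)=\sup\mathbb P(L>M_n),$$
where the supremum is over all level-$a$ endpoints and all sources.

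**Theorem 7.** *Write $\alpha=\log(1/a)$. For every $n$ and $a$,*
$$\beta_n(a)\le a\left(1+\pi\sqrt{2n(\alpha+1)}+(\alpha+1)\log(n/a)\right).\tag{4}$$
*Now let $n\to\infty$, with $a$ allowed to depend on $n$, and put $\ell=\log(1/(a\sqrt n))$.*

1. *If $\ell\to\infty$ and $\ell=o(n/\log^2n)$, then*
$$\beta_n(a)=(1+o(1))\,\pi a\sqrt{2n\ell}.\tag{5}$$
2. *If $a\sqrt n\to\infty$, then $\beta_n(a)\to1$.*

The upper bounds are proven in App. D and the lower bounds in App. E.

At a fixed level, inversion thus guarantees no coverage as $n$ grows. At very high significance, Eq. 4 gives a repair that works for every test. It suffices to lower the nominal level until the right-hand side is at most the desired error probability. Eq. 5 shows that the factor $\sqrt n$ in this repair cannot be removed. The constant $\pi$ arises as the length $\int_0^1du/\sqrt{u(1-u)}$ of the Bernoulli family in the Fisher metric.

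The endpoints constructed for the lower bounds never decrease when a failure is changed to a success. Imposing this natural monotonicity therefore leaves both asymptotic statements unchanged. In contrast, invariance under permutations of the trials removes the entire loss, by Cor. 3.

## VI. Conclusion

Robustness of each test against memory does not imply that the inverted tests cover the largest success probability encountered. Coverage requires supermartingales that are monotone in the null parameter after every history. The exact test admits such supermartingales, so at fixed $n$ the Clopper-Pearson bound can be reported unchanged. The PBR test admits them for all $n$ simultaneously. Other tests need a separate argument, or at fixed $n$ the correction in Eq. 4. We have not determined the limiting behavior of $\beta_n(c/\sqrt n)$ for constant $c$.

## VII. Appendix

### A. Preliminaries

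Put $v(u)=u(1-u)$ and $\chi(u)=2\arcsin\sqrt u$. Then $\chi'=1/\sqrt v$, $\chi(1)=\pi$ and $\sqrt v=\sin(\chi)/2$. We use the standard inequalities
$$2(t-u)^2\le\mathrm{KL}(t|u)\le(t-u)^2/v(u).$$

Let $Y_k$ be a martingale with $Y_0=0$, increments at most $c$, and conditional variances summing to at most $w$. Freedman's inequality [12] bounds $\mathbb P(\max_kY_k\ge x)$ by $\exp(-x^2/(2w+2cx/3))$. In particular,
$$\mathbb P\left(\max_kY_k\ge\sqrt{2wy}+cy\right)\le e^{-y}.\tag{6}$$
If $\mathbb P(A)\le a=e^{-\alpha}$, integrating this bound on the upper quantiles and applying Jensen's inequality gives
$$\mathbb E(Y_n1_A)\le\int_0^a\left(\sqrt{2w\log(1/r)}+c\log(1/r)\right)dr\le a\left(\sqrt{2w(\alpha+1)}+c(\alpha+1)\right).\tag{7}$$

We also need a consequence of Ref. [3], Cor. 8. Let $u$ range over a compact subset of $(0,1)$, and suppose that $z=(k-Nu)/\sqrt{Nv(u)}$ satisfies $z\to\infty$ and $z=o(\sqrt N)$. Then, uniformly,
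$$G_N(k,u)=(1+o(1))\frac{e^{-N\,\mathrm{KL}(k/N|u)}}{z\sqrt{2\pi}}.$$
Expanding the divergence shows that in this range
$$-\log G_N(k,u)\sim z^2/2,\qquad G_N(k-1,u)\sim G_N(k,u).\tag{8}$$

### B. Monotonicity for the Exact Test

The following lemma compares two binomial tails with consecutive thresholds. If the comparison holds initially, it continues to hold after any number of successes and failures.

**Lemma 8.** *Let $0<p<q<1$. For integers $x,y$ with $x+y\ge0$, define*
$$\Delta(x,y)=G_{x+y}(x,p)-G_{x+y}(x+1,q).$$
*If $x_0,y_0\ge1$ and $\Delta(x_0,y_0)\ge0$, then $\Delta(x,y)\ge0$ whenever $x\le x_0$, $y\le y_0$ and $x+y\ge0$.*

*Proof.* If $x\le0$, the first tail is $1$. If $y\le0$, the second tail is $0$. Assume therefore that $x,y\ge1$, and put $m=x+y$. We have
$$\begin{aligned}
G_m(x,u)-G_m(x+1,u)&=\binom mxu^x(1-u)^y,\\
\partial_uG_m(x+1,u)&=y\binom mxu^x(1-u)^{y-1},\\
\partial_uG_m(x,u)&=x\binom mxu^{x-1}(1-u)^y.
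\end{aligned}$$
Adding and subtracting $G_m(x+1,p)$ gives
$$\Delta(x,y)=\binom mxp^x(1-p)^y\left[1-\int_p^q\left(\frac up\right)^x\frac{y(1-u)^{y-1}}{(1-p)^y}\,du\right].$$
The bracket decreases in $x$, because $u\ge p$. Hence non-negativity of $\Delta$ is preserved when $x$ decreases.

Adding and subtracting $G_m(x,q)$ instead gives
$$\Delta(x,y)=\binom mxq^x(1-q)^y\left[1-\int_p^q\left(\frac{1-u}{1-q}\right)^y\frac{xu^{x-1}}{q^x}\,du\right].$$
This bracket decreases in $y$, because $u\le q$. Hence non-negativity is also preserved when $y$ decreases. ∎

*Proof of Thm. 2.* Let $\mathcal R$ consist of the pairs $(\mathbf b,\varphi)$ where $\mathbf b$ has length $n$ and its number $s$ of successes satisfies $G_n(s,\varphi)\le a$. Equivalently, $s\ge1$ and $\varphi\le\varphi_s$.

For $\varphi\le\varphi_n$, let $j=j(\varphi)$ be the least $j\ge1$ with $\varphi\le\varphi_j$. If $\mathbf b$ has $s$ successes and $f$ failures with $s+f\le n$, set
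$$V(\mathbf b,\varphi)=G_{n-s-f}(j-s,\varphi_j).$$
Set $V=0$ if $\varphi>\varphi_n$ or $s+f>n$.

By Eq. 3, $V(\emptyset,\varphi)\le a$. On $\mathcal R$ we have $j\le s$, so $V=1$. This proves (V1).

In the non-trivial case $s+f<n$ and $\varphi\le\varphi_n$, the left-hand side of (V2) is non-decreasing in $\theta$. It equals $V(\mathbf b,\varphi)$ at $\theta=\varphi_j\ge\varphi$, which proves (V2).

For (V3), it suffices to compare consecutive values of $j$. For $1\le j<n$, apply Lem. 8 with $p=\varphi_j$, $q=\varphi_{j+1}$ and $(x_0,y_0)=(j,n-j)$. Eq. 3 gives $\Delta(j,n-j)=0$. Therefore $\Delta(j-s,n-j-f)\ge0$, that is,
$$G_{n-s-f}(j-s,\varphi_j)\ge G_{n-s-f}(j+1-s,\varphi_{j+1}).$$
This is (V3), and Lem. 1 completes the proof. ∎

### C. The Two PBR Constructions

*Proof of Thm. 5.* For $\varphi>0$ and a string $\mathbf b$ with $s$ successes and $f$ failures, let
$$W(\mathbf b,\varphi)=\int_0^1(1-\lambda+\lambda/\varphi)^s(1-\lambda)^f\,d\lambda.$$
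This mixture is known as Kaplan's martingale; see Ref. [13]. It is non-increasing in $\varphi$. A trial with success probability $\theta\le\varphi$ multiplies the integrand by a factor with mean $1-\lambda+\lambda\theta/\varphi\le1$. By concavity, $V=\min(1,aW)$ satisfies (V2). It also satisfies (V3) and starts at $a$. These properties extend to $\varphi=0$ by taking limits.

It remains to show that $P_{\mathrm{PBR},n}(s|\varphi)\le a$ implies $V=1$, where $n=s+f$. Since $P_{\mathrm{PBR}}\ge P_{\mathrm{CH}}$, rejection requires $s/n>\varphi$. If $\varphi=0$, then $s\ge1$ and $V=1$. Otherwise, the beta integral gives
$$\frac1{P_{\mathrm{PBR},n}(s|\varphi)}=\int_0^1\left(\frac t\varphi\right)^s\left(\frac{1-t}{1-\varphi}\right)^fdt\le\varphi+(1-\varphi)W(\mathbf b,\varphi).$$
Here the integrand is at most $1$ for $t\le\varphi$, and for $t\ge\varphi$ we substituted $t=\varphi+\lambda(1-\varphi)$. If the left-hand side is at least $1/a>1$, then $W\ge1/a$. Lem. 1 now applies. ∎

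For $T'$, we use a telescoping identity of the kind familiar from online density estimation [14].

**Lemma 9.** *For $0<\varphi<1$,*
$$\log T'_n(\varphi)=(n+2)\Phi_\varphi(\widetilde\Theta_n)-2\Phi_\varphi(1/2)-\sum_{k=0}^{n-1}R_k,\qquad 0\le R_k\le\frac1{(k+3)v(\widetilde\Theta_k)},$$
*where $R_k=0$ if $\widetilde\Theta_k\le\varphi$ and $\widetilde\Theta_{k+1}\le\varphi$. In particular, $T'_n(\varphi)\le1/P_{\mathrm{CH},n}(S_n|\varphi)$.*

*Proof.* Write $\Phi=\Phi_\varphi$, $t=\widetilde\Theta_k$ and $t'=\widetilde\Theta_{k+1}$, so that $B_{k+1}-t=(k+3)(t'-t)$. Whether or not trial $k+1$ is skipped, its contribution to $\log T'_n$ is
$$\Phi(t)+\Phi'(t)(B_{k+1}-t)=(k+3)\Phi(t')-(k+2)\Phi(t)-R_k,$$
where
$$R_k=(k+3)\big[\Phi(t')-\Phi(t)-\Phi'(t)(t'-t)\big].$$
Summing over $k$ gives the identity.

The function $\Phi$ is continuously differentiable, vanishes on $[0,\varphi]$, and has second derivative $1/v$ above $\varphi$. The bracket therefore vanishes if $t,t'\le\varphi$. In all cases it lies between $0$ and $\mathrm{KL}(t'|t)\le(t'-t)^2/v(t)$. This proves the claims about $R_k$.

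Finally, convexity gives $(n+2)\Phi(\widetilde\Theta_n)\le n\Phi(S_n/n)+2\Phi(1/2)$, which proves the last assertion. ∎

*Proof of Thm. 6.* Kolmogorov's law of the iterated logarithm [15] applies to independent, uniformly bounded variables whose sums have variances $\sigma_k^2\to\infty$. It states that almost surely
$$\limsup_k\frac{S_k-\mathbb E(S_k)}{\sqrt{2\sigma_k^2\log\log\sigma_k^2}}=1.$$
Here $\sigma_k^2\sim k/4$, so the denominator is asymptotic to $kg_k$. Since $\sum_{i\le k}g_i\sim2kg_k$, almost surely
$$\widetilde\Theta_k\to\frac12,\qquad\limsup_k\frac{\widetilde\Theta_k-1/2}{g_k}=1-\frac43=-\frac13.$$
Fix a path with these properties. There is a $k_0\ge16$ such that
$$\tfrac14\le\widetilde\Theta_k\le\tfrac12-\tfrac14g_k\quad\text{for all }k\ge k_0.\tag{9}$$
There are also infinitely many $n>k_0$ with $\widetilde\Theta_n\ge1/2-g_n/2$. Take such an $n$ and any $\varphi=1/2-yg_n>0$ with $y\ge3/5$. Put $z=y^2\log\log n$.

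We first bound the leading terms in Lem. 9. We have $\widetilde\Theta_n-\varphi\ge yg_n/6$. For $t\in[1/4,3/4]$,
$$4\,\mathrm{KL}(t|\varphi)\ge-4\log2-\log v(\varphi)=2\,\mathrm{KL}(1/2|\varphi)-2\log2.$$
It follows that
$$(n+2)\Phi_\varphi(\widetilde\Theta_n)-2\Phi_\varphi(1/2)\ge2(n-2)(yg_n/6)^2-2\log2\ge\frac z{50}-2\log2.$$

Next suppose that $k_0\le k<n$ and $R_k\ne0$. Lem. 9, Eq. 9 and the monotonicity of $g_k$ imply $g_{k+1}<4yg_n$. Since $g_{k+1}^2\ge1/(2(k+1))$, this gives $k+1>n/(16z)$. Eq. 9 also gives $R_k\le6/(k+1)$. Therefore
$$\sum_{k=k_0}^{n-1}R_k\le6\big(1+\log(16z)\big).$$

The terms with $k<k_0$ are bounded independently of $n$ and $\varphi$. For a constant $C$ depending only on the path, we conclude that
$$\log T'_n(\varphi)\ge z/50-6\log z-C.$$
Since $z\ge(9/25)\log\log n$, the right-hand side tends to infinity along the chosen $n$, uniformly in $\varphi$. ∎

### D. Upper Bounds on Non-Coverage

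Fix a level-$a$ endpoint $L$ and a source, and let $E=\{L>M_n\}$. We cap the source's probabilities at $u$ and follow the probability of $E$ as the cap rises.

Introduce binary variables $C_i,D_i$ and put $B_i=C_iD_i$. Regard $\Theta_i$ and $M_i$ as the functions of $\mathbf B_{\le i-1}$ specified by the original source. For $u\in[0,1]$, define $\mathbb P_u$ on $\{0,1\}^{2n}$ as follows. Given the past, $C_i$ and $D_i$ are independent, with success probabilities $\min(M_i,u)$ and $\Theta_i/M_i$, where $0/0=1$.

Under $\mathbb P=\mathbb P_1$, the $B_i$ have their original distribution. Under $\mathbb P_u$, their distribution belongs to $\overline{\mathcal B_u}$. Hence Eq. 1 gives
$$\mathbb P_u(E\cap\{M_n\ge u\})\le\mathbb P_u(L>u)\le a.\tag{10}$$

For each sample point $\omega$, the probability $\mathbb P_u(\omega)$ is continuous and piecewise polynomial in $u$. It is constant for $u\ge M_n(\omega)$. Except at finitely many $u$, its derivative is $Z_u(\omega)\mathbb P_u(\omega)$, where
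$$Z_u=\sum_{i:\,M_i>u}\frac{C_i-u}{v(u)}.$$
For $A\subseteq E$ and $0<p<q\le1$, we obtain
$$\mathbb P_q(A)=\mathbb P_p(A)+\int_p^q\mathbb E_u\big(Z_u1_{A\cap\{M_n>u\}}\big)\,du.\tag{11}$$
By Eq. 10, the event in the integrand has $\mathbb P_u$-probability at most $a$.

*Proof of Eq. 4.* Under $\mathbb P_u$, $Z_u$ is the final value of a martingale with increments at most $1/u$ and conditional variances summing to at most $n/v(u)$. By Eq. 7, the integrand in Eq. 11 is at most
$$a\left(\sqrt{\frac{2n(\alpha+1)}{v(u)}}+\frac{\alpha+1}u\right).\tag{12}$$
Eq. 1 at $\varphi=0$ forces $L(0,\ldots,0)=0$. Thus $E$ requires a success, and $\mathbb P_{a/n}(E)\le a$. Taking $A=E$, $p=a/n$ and $q=1$ in Eq. 11 proves Eq. 4. ∎

*Proof of the upper bound in Eq. 5.* Put $\delta=1/\log^2n$, and note that $\alpha=\ell+\log(n)/2$.

We first treat $M_n\le\delta$ and $M_n>1-\delta$, by applying Eq. 11 on $[a/n,\delta]$ and $[1-\delta,1]$, respectively. In both cases the initial term is at most $a$. By Eq. 12, the values $u\ge n^{-2}$ in these intervals contribute $O(a\sqrt{n\alpha\delta}+a\alpha\log n)$.

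For $a/n\le u\le n^{-2}$, if there are such $u$, put $X=\sum_iC_i$ and $r=\log(1/(nu))$. Then $Z_u\le X/u$ and $\mathbb P_u(X\ge k)\le(nu)^k=e^{-kr}$. The integrand is therefore at most
$$\frac1u\sum_{k\ge1}\min(a,e^{-kr})\le\frac au\left(\frac\alpha r+2\right).$$
Its integral is at most $a\int_{\log n}^\alpha(\alpha/r+2)\,dr=O(a\alpha\log n)$. Under the assumptions on $\ell$, these estimates give
$$\mathbb P\big(E\cap\{M_n\notin(\delta,1-\delta]\}\big)=o(a\sqrt{n\ell}).\tag{13}$$

Now partition $(\delta,1-\delta]$ into $O(\sqrt n)$ intervals $I=(p,q]$ with $\chi(q)-\chi(p)\le n^{-1/2}$. Let $\sigma_I=\sup_I\sqrt v$. Then $q-p\le\sigma_I/\sqrt n$. Since $\sqrt v$ varies by at most $1/(2\sqrt n)$ on $I$, we also have $\sigma_I/\sqrt{v(u)}\to1$, uniformly in $I$ and $u\in I$.

Define $\xi_i=(C_i-M_i)/\sigma_I$ if $M_i\in I$, and $\xi_i=0$ if $M_i$ lies in none of the intervals. Under $\mathbb P$, $Y_k=\sum_{i\le k}\xi_i$ is a martingale. Its increments have conditional variance at most $1$ and absolute value at most $c=\sqrt2\log n$. We need a bound on
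$$Y^*=\max_{0\le k\le n}(Y_n-Y_k).$$
Let $J=\lceil\ell\rceil$ and $y=\ell+\log(2J)$. Choose $0=k_0<\cdots<k_J=n$ with gaps at most $2n/\ell$. For each $j<J$, apply Eq. 6 to $Y_n-Y_{k_j}$ and to $\max_{k_j\le k\le k_{j+1}}(Y_{k_j}-Y_k)$. A union bound gives
$$\mathbb P(Y^*>x)\le2Je^{-y}=a\sqrt n,\qquad x=\sqrt{2ny}+\sqrt{4ny/\ell}+2cy\sim\sqrt{2n\ell}.\tag{14}$$

Suppose that $Y^*\le x$, $M_n\in I$ and $u\in I$. The indices with $M_i>u$ form a final segment of $1,\ldots,n$, and all of them have $M_i\in I$. Hence
$$v(u)Z_u=\sum_{i:\,M_i>u}\big(\sigma_I\xi_i+M_i-u\big)\le\sigma_I(x+\sqrt n).$$
Applying Eqs. 10 and 11 on $I$ yields
$$\mathbb P\big(E\cap\{Y^*\le x,\ M_n\in I\}\big)\le a+a(x+\sqrt n)\int_I\frac{\sigma_I}{v(u)}\,du.$$
The sum over $I$ is at most $O(a\sqrt n)+(1+o(1))\pi a\sqrt{2n\ell}$. Adding Eqs. 13 and 14 completes the proof. ∎

### E. Lower Bounds on Non-Coverage

We use short initial blocks of trials to select a success probability at random, and a long final block to test it.

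Choose $0<u_1<\cdots<u_m<1$, block lengths $r_1,\ldots,r_m$ and thresholds $k_1,\ldots,k_m$. Divide the trials into $m$ consecutive blocks of these lengths, followed by a final block of length $N=n-\sum_jr_j$. Call a block *full* if all its trials succeed, and put $\epsilon_j=u_j^{r_j}$. Let $A_j$ be the event that block $j$ is full and the final block has at least $k_j$ successes. Define
$$L=\max\{u_j:A_j\text{ occurs}\},$$
with $L=0$ if no $A_j$ occurs.

Under $\overline{\mathcal B_\varphi}$, conditional on the earlier blocks, the final count is stochastically dominated by a binomial variable with parameters $N$ and $\varphi$. Thus $L$ is a level-$a$ endpoint provided that
$$\sum_{j:\,u_j>\varphi}\epsilon_jG_N(k_j,\varphi)\le a\quad\text{for all }\varphi.\tag{15}$$

Consider the source that uses $u_j$ in block $j$ until some block is full, and then keeps its current probability for all remaining trials. If no block is full, it keeps $u_m$. If $j$ is the first full block and $A_j$ occurs, then $L\ge u_j=M_n$. Multiplying all the source's probabilities by a factor just below $1$ makes this inequality strict and changes event probabilities arbitrarily little. Therefore Eq. 15 implies
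$$\beta_n(a)\ge\sum_{j=1}^m\epsilon_jG_N(k_j,u_j)\prod_{i<j}(1-\epsilon_i).\tag{16}$$

*Proof of the lower bound in Eq. 5.* Fix $\eta\in(0,1/4)$. Implicit constants may depend on $\eta$. Put
$$\kappa=(1-\eta)\sqrt{2n\ell},\qquad\rho=a(1-e^{-\eta}).$$
Choose as many $u_j\in[\eta,1-\eta]$ as possible with $\chi(u_{j+1})-\chi(u_j)=\eta/\kappa$. Then
$$m\sim\frac\kappa\eta\big(\chi(1-\eta)-\chi(\eta)\big).$$
Let $r_j$ be the least integer with $\epsilon_j\le\eta/m$. Then $\epsilon_j\ge\eta^2/m$ and $r_j=O(\log n)$. Since $m\log n=o(n)$, we have $N\sim n$.

Let $k_j$ be the least integer with $\epsilon_jG_N(k_j,u_j)\le\rho$. The ratio $\rho/\epsilon_j$ is within constant factors of $e^{-\ell}\sqrt\ell$. Eq. 8 and monotonicity in the threshold therefore give, uniformly in $j$,
$$\frac{k_j-Nu_j}{\sqrt{v(u_j)}}\sim\sqrt{2n\ell},\qquad\epsilon_jG_N(k_j,u_j)\sim\rho.\tag{17}$$

To verify Eq. 15, note that
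$$\frac{k_j-Nu}{\sqrt{v(u)}}=k_j\sqrt{\frac{1-u}u}-(N-k_j)\sqrt{\frac u{1-u}}$$
decreases in $u$. For large $n$, it is at least $\kappa$ for all $0<u\le u_j$. Each binomial term in $G_N(k_j,u)$ has logarithmic derivative at least $(k_j-Nu)/v(u)$. Hence $\partial_u\log G_N(k_j,u)\ge\kappa\chi'(u)$ on this range. Integration gives
$$\epsilon_jG_N(k_j,\varphi)\le\rho\,e^{-\kappa(\chi(u_j)-\chi(\varphi))}\quad\text{for }\varphi<u_j.$$
The sum in Eq. 15 is thus at most $\rho/(1-e^{-\eta})=a$.

Since $\sum_j\epsilon_j\le\eta$, Eqs. 16 and 17 give $\beta_n(a)\ge(1-o(1))(1-\eta)m\rho$. Consequently,
$$\liminf_n\frac{\beta_n(a)}{a\sqrt{2n\ell}}\ge(1-\eta)^2\,\frac{1-e^{-\eta}}\eta\,\big(\chi(1-\eta)-\chi(\eta)\big).$$
The right-hand side tends to $\pi$ as $\eta\to0$. ∎

*Proof of Thm. 7, part 2.* Fix $K>0$. Let $m=\lfloor\sqrt n/3\rfloor$ and $u_j=1/3+j/\sqrt n$. Let $r_j$ be the least integer with $\epsilon_j\le K/m$. For large $n$, $\epsilon_j\ge K/(3m)$ and $N\sim n$. Put $k_j=\lceil Nu_j-K\sqrt N\rceil$.

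By Hoeffding's inequality [16], a binomial count with $N$ trials deviates from its mean by at least $x\sqrt N$ in a given direction with probability at most $e^{-2x^2}$. Hence
$$G_N(k_j,\varphi)\le\exp\left(-2\max\big(0,\sqrt N(u_j-\varphi)-K\big)^2\right),\qquad G_N(k_j,u_j)\ge1-e^{-2K^2}.$$
The first bound, summed over the $j$ with $u_j>\varphi$, is at most a constant depending only on $K$. The sum in Eq. 15 is therefore $O(1/\sqrt n)$, uniformly in $\varphi$. Because $a\sqrt n\to\infty$, it is eventually at most $a$. Eq. 16 then gives
$$\liminf_n\beta_n(a)\ge(1-e^{-K/3})(1-e^{-2K^2}).$$
Letting $K\to\infty$ completes the proof. ∎
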